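# A Short Proof for the All-or-Nothing Multicommodity Flow Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study all-or-nothing multicommodity flow in an undirected $n$-node graph with integer capacities and $k$ weighted pairs of unit demand. The task is to choose pairs of maximum total weight that can each receive one unit of splittable flow at the same time. Chekuri, Khanna and Shepherd showed how to achieve an $\Omega(1/(\log^3 n\log\log n))$ fraction of the linear programming optimum. We give a short, elementary proof of a stronger statement. With $\kappa=1+\min\{k,n\}$, a deterministic polynomial-time algorithm achieves an $\Omega(1/\log^2\kappa)$ fraction for arbitrary nonnegative weights, and an $\Omega(1/\log\kappa)$ fraction when all weights are equal. No capacity is exceeded. The second bound improves the previous ratio of $O(\log^2k)$. The proof uses no oblivious routing, flow-cut gap or well-linked decomposition. Apart from linear programming, it relies only on the classical theorem on packing spanning trees.

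**Keywords:** All-or-Nothing Flow, Approximation Algorithms, Spanners, Spanning Tree Packing.

## 1. INTRODUCTION

### 1.1 Background

A network that cannot serve every request has to select some of them, and a request that is only partly served often has no value. If each selected request needs a path of its own, this is the edge-disjoint paths problem, whose flow relaxation has integrality gap $\Omega(\sqrt n)$ [10]. Chekuri, Khanna and Shepherd [5] proved that in undirected graphs the gap becomes polylogarithmic once a request may be split over many paths. Our purpose is to give a simple explanation of this fact.

### 1.2 All-or-Nothing Multicommodity Flows

An instance of AN-MCF consists of an undirected $n$-node graph $G=(V,E,u)$ with nonnegative integer capacities, and node pairs $s_1t_1,\dots,s_kt_k$ with weights $w_i\ge0$. Different pairs may share terminals. A set of pairs is *routable* if one unit of flow can be sent for each of them simultaneously within the capacities. We seek a routable set of maximum weight.

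The relaxation MCF-LP has a variable $x_i(P)\ge0$ for each pair $i$ and each $s_i$–$t_i$ path $P$. Writing $x_i=\sum_Px_i(P)$, it is
$$\max\sum_iw_ix_i\quad\text{subject to}\quad x_i\le1\ \ (1\le i\le k),\qquad\sum_i\sum_{P\ni e}x_i(P)\le u(e)\ \ (e\in E).$$
Let OPT be its value. The compact formulation and path decomposition give an optimal solution, as a list of paths with positive flow, in polynomial time. Put $|x|=\sum_ix_i$ and $\kappa=1+\min\{k,n\}$.

**THEOREM 1.1.** *For undirected instances of* AN-MCF *with integer capacities and unit demands, a deterministic polynomial-time algorithm finds a routable set of weight $\Omega(\mathrm{OPT}/\log^2\kappa)$. If all weights are equal, it finds one of weight $\Omega(\mathrm{OPT}/\log\kappa)$.*

This implies the main theorem of [5] (Theorem 1.1 of the conference version), whose guarantee is $\Omega(\mathrm{OPT}/(\log^3n\log\log n))$. We do not treat the online and non-unit-demand variants also studied there. Theorem 1.1 follows by routine steps from a rounding result.

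**THEOREM 1.2.** *Given such an instance and a feasible solution $x$ of* MCF-LP*, listed by its paths, one can find a routable set of $\Omega(|x|/\log(k+1))$ pairs in deterministic polynomial time.*

The idea is as follows. Cut a spanning tree into edge-disjoint pieces, each holding a large constant amount of fractional demand, and view the flow paths of $x$ as edges between the pieces. This multigraph is dense, so most of its edges lie on many short cycles. A pair can therefore be served in full by borrowing the flow paths of other pairs, using the tree pieces to change from one to the next. This consumes only $O(\log k)$ units of the fractional solution, so we repeat it greedily.

The tree edges end up slightly overloaded. We remove the overload by averaging over nine trees, chosen so that each edge is missed by one of them. Only cuts with one or two edges obstruct this choice, and a preprocessing step deals with those.

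### 1.3 Related Work

The proof in [5] combines Räcke's hierarchical decomposition [16], rounding algorithms for trees [7, 10], and a clustering theorem for 2-edge-connected graphs that is proved by splitting off and uncrossing. The same authors later obtained the ratio $O(\log^2k)$ through well-linked decompositions [6]. That approach applies the flow-cut gap theorem recursively and then groups the terminals within each part. We need neither decomposition, nor the tree rounding, nor the clustering theorem.

Bansal, Jambulapati and Saranurak [4] list $O(\log^2k)$ as the best known ratio for the cardinality problem, and ask whether $\log^{1+o(1)}k$ is achievable. Theorem 1.1 shows that it is. For any fixed $\epsilon>0$, a ratio of $(\log n)^{1/2-\epsilon}$ is impossible unless NP has randomized quasi-polynomial algorithms [2].

Our tools have earlier sources.

- Grouping terminals along a spanning tree is standard, and Lemma 2.1 is a variant of [5, Lemma 3.5].
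- Lemma 2.2 is the spanner bundle of Koutis [12], built from the greedy spanners of Althöfer et al. [1].
- Lemma 2.3 slightly extends Jaeger's observation [11] that a 3-edge-connected graph has three spanning trees with no edge common to all.
- Linking clusters by the paths of some demands in order to serve others appears in network design, with polylogarithmic congestion [3, 13].
- Contracting sets with small boundary is familiar from work on routing, for example [8].

What is new, to our knowledge, is the greedy rounding along short cycles and its combination with several trees to respect the capacities exactly.

## 2. PRELIMINARIES

### 2.1 Notation and Terminology

Graphs may have parallel edges. Paths are simple, and collections of paths are multisets. A *bond* of a connected graph is a cut whose two sides induce connected subgraphs. Every cut of a connected graph contains a bond. A bond is *small* if it has at most two edges. A connected loopless graph is *reduced* if every small bond has a side consisting of a single node. An edge is *pendant* if one of its ends has degree one.

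We use the theorem of Tutte [17] and Nash-Williams [15] in the following form: *every $2r$-edge-connected multigraph has $r$ edge-disjoint spanning trees.* The trees can be found in polynomial time by matroid partition [9, 14].

### 2.2 Clusters, Short Paths and Spanning Trees

**LEMMA 2.1.** *Let $W>0$, and let $T$ be a tree with node masses $\rho(v)\in[0,W]$ of total $R$. In polynomial time we can partition its nodes into at most $1+R/W$ clusters, each of mass at most $2W$, and find edge-disjoint subtrees, one containing each cluster.*

PROOF. Root $T$. While the unassigned nodes have mass at least $W$, take a deepest node $v$ whose subtree has unassigned mass at least $W$. This subtree splits into pieces, namely $\{v\}$ and the subtrees of the children of $v$. Each piece has unassigned mass at most $W$, so we can choose pieces whose unassigned mass totals between $W$ and $2W$. Their unassigned nodes form a cluster, whose subtree is induced by $v$ and the chosen pieces. Delete the chosen child subtrees and continue. Any nodes still unassigned at the end form one last cluster, which receives the remaining tree. ∎

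**LEMMA 2.2.** *Let $h,M\ge1$ be integers, and let $H$ be a multigraph, possibly with loops, on $N\le2^h$ nodes. For all but at most $2M(N-1)$ edges of $H$, we can find in polynomial time $M$ edge-disjoint paths joining the ends of the edge, each with at most $2h$ nodes. (For a loop, these are $M$ copies of a one-node path.)*

PROOF. Call an edge set *sparse* if it contains no cycle of length at most $2h$. Loops and pairs of parallel edges count as cycles.

Any subgraph of $H$ with a sparse edge set has a node of degree at most two. Otherwise, at least $3\cdot2^{h-1}>N$ non-backtracking walks of length $h$ start from any one node. Two of them end at the same node, and their union contains a cycle of length at most $2h$. Removing nodes of degree at most two one at a time now shows that a sparse set has at most $2(N-1)$ edges.

Greedily remove a maximal sparse set from the edges of $H$, and do this $M$ times in all. By maximality, every remaining edge closes a cycle of length at most $2h$ with each of the $M$ disjoint removed sets. ∎

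**LEMMA 2.3.** *In a reduced graph we can find, in polynomial time, nine spanning trees such that every non-pendant edge lies in at most eight of them.*

PROOF. Color the non-pendant edges with three colors so that edges meeting at a node of degree two get different colors. This can be done greedily, since each edge has at most two conflicts. A small bond consists of the edges at a node of degree one or two, so no color class contains a small bond.

Fix a color class $F$ and contract all edges outside $F$. Every cut of the resulting graph is a cut of the original graph contained in $F$. The resulting graph is therefore 3-edge-connected or a single node. After its edges are doubled, it has three edge-disjoint spanning trees, and each edge of $F$ appears in at most two of them. Extend these to spanning trees of the original graph using edges outside $F$. The three color classes give nine trees. ∎

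## 3. ALGORITHM

We prove Theorem 1.2 in Sections 3.1–3.3 and deduce Theorem 1.1 in Section 3.4. We make no attempt to optimize constants.

### 3.1 Starting Point

Since capacities are integers, any single pair with positive flow is routable. We may therefore assume $|x|\ge2$.

Let $D$ be the number of positive variables $x_i(P)$. For each of them, put $\lfloor Dx_i(P)\rfloor$ copies of $P$ into a collection $\mathcal P$. Each pair owns at most $D$ of these paths, and
$$D|x|/2\ \le\ D|x|-D\ \le\ |\mathcal P|\ \le\ kD.$$

Replace each edge $e$ by $\min\{u(e),k\}$ parallel edges of capacity one, and spread the paths through $e$ evenly over them. For each pair, attach two new leaves to $s_i$ and $t_i$ by unit edges, make them the terminals of that pair, and extend its paths to them. A set that is routable after these changes was routable before.

Now every edge lies on at most $D$ paths of $\mathcal P$, and every node is an end of at most $D$ of them. Set
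$$M=17D,\qquad W=72M,\qquad h=\lceil\log_2(k+1)\rceil.$$
It suffices to route $\Omega(|\mathcal P|/(Dh))$ pairs.

### 3.2 Preprocessing the Instance

A NICE instance is a reduced graph with unit capacities, together with a collection $\mathcal Q$ of at most $kD$ paths, such that

- every path has two distinct ends;
- every edge lies on at most $D$ paths;
- every node is an end of at most $W$ paths.

A *solution* is a set of paths from $\mathcal Q$, no two sharing an end, whose pairs of ends are routable in that graph.

**LEMMA 3.1.** *In polynomial time we can either route at least $|\mathcal P|/(4W)$ pairs, or construct* NICE *instances with at least $|\mathcal P|/4$ paths in total. In the second case, solutions of these instances of total size $a$ yield a routable set of $a$ pairs in $G$.*

PROOF. The *mass* of a node set is the number of ends of paths of $\mathcal P$ in it. Masses always refer to the initial collection $\mathcal P$, and they add up under contraction. Repeat the following step as long as some component has a small bond with at least two nodes on each side.

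> If one side has mass at most $W$, contract that side to a node and drop the loops. Otherwise delete the edges of the bond.

Every step removes an edge, and small bonds can be found by enumeration. At the end every component is reduced. Each node then represents a *bag*, which is a connected set of nodes of $G$ of mass at most $W$. A node created by contraction has degree at most two, since later steps do not increase its degree.

Each deletion step increases the number of components of mass greater than $W$ by one, and contractions leave that number unchanged. Hence there are at most $2|\mathcal P|/W$ deletion steps. So at most $4D|\mathcal P|/W\le|\mathcal P|/2$ paths use a deleted edge.

Call a path *local* if both its ends lie in one bag. If at least $|\mathcal P|/4$ paths are local, then at least $|\mathcal P|/(4W)$ bags contain both terminals of some pair. We route one pair inside each such bag and stop.

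Otherwise, at least $|\mathcal P|/4$ paths are not local and use no deleted edge. Take their images in the final graph and shortcut them to paths. With these paths, each component is a NICE instance.

It remains to lift solutions to $G$. The chosen paths share no ends, so they belong to different pairs. Consider a node $v$ created by contraction. Its bag has at most three *ports*: the at most two edges at $v$, and at most one terminal of a chosen pair. Each port carries at most one unit of flow, and every flow path that meets $v$ uses two different ports. Connect those two ports along a fixed spanning tree of the bag.

An edge of this tree divides the ports into two groups, one of which contains at most one port. All flow on the edge uses a port in that group, so the edge carries at most one unit. ∎

### 3.3 Routings for NICE Instances

**THEOREM 3.2.** *For a* NICE *instance with path collection $\mathcal Q$, we can find a solution of size $\Omega(|\mathcal Q|/(Dh))$ in polynomial time.*

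PROOF. Take the trees $T_1,\dots,T_9$ of Lemma 2.3. Apply Lemma 2.1 to each, where $\rho(v)$ is the number of paths of $\mathcal Q$ that end at $v$. Each tree gets at most
$$1+2|\mathcal Q|/W\ \le\ k+1\ \le\ 2^h$$
clusters. Clusters of different trees are regarded as distinct.

Initially all paths of $\mathcal Q$ are *live*. While more than $|\mathcal Q|/2$ are live, perform the following round.

**(a)** For $j=1,\dots,9$, let $H_j$ be the multigraph on the clusters of $T_j$ that has one edge for each live path, joining the clusters of its ends. Apply Lemma 2.2 to each $H_j$. The total number of exceptional edges is at most
$$9\cdot2M\cdot2|\mathcal Q|/W=|\mathcal Q|/2.$$
Hence some live path $P$ is exceptional in none of the nine graphs. *Accept* $P$. Call the $9M$ paths that the lemma supplies for it, $M$ in each $H_j$, its *routes*.

**(b)** Let $s,t$ be the ends of $P$. Turn each route into an $s$–$t$ walk by replacing its edges with the corresponding paths of $\mathcal Q$, and linking these to one another and to $s$ and $t$ inside the subtrees of the clusters it visits. Shortcut the walk to a path, and send $1/(9M)$ units of flow along it.

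**(c)** Kill every path of $\mathcal Q$ that served as an edge of a route. Call a cluster *full* once at least $D$ routes, counted over all rounds, have visited it. Kill every path with an end in a full cluster.

*Accepted paths share no ends.* The clusters containing $s$ and $t$ are each visited by $M\ge D$ routes, so they become full. All paths ending at $s$ or $t$ are thus killed. This includes $P$, so there are at most $|\mathcal Q|$ rounds.

*Capacities are respected.* A pendant edge is used only by flow paths that end at its node of degree one. These all serve one accepted pair, so the edge carries at most one unit.

Now let $e$ be any other edge. The walk of a route can contain $e$ in two ways.

- *In the subtree of a cluster.* A full cluster has no incident edges in later rounds, so it is never visited again. Each cluster is therefore visited by at most $D+M$ routes. Since $e$ lies in at most eight of the trees, it lies in at most eight cluster subtrees.
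- *In a path of $\mathcal Q$.* At most $D$ such paths contain $e$. Each is used in at most one round, and in that round by at most one route in each $H_j$.

The flow on $e$ is therefore at most
$$\frac{8(D+M)+9D}{9M}=\frac{8M+17D}{9M}=1.$$

*Many paths are accepted.* Suppose $a$ paths are accepted. Each has $9M$ routes with at most $2h$ nodes, so the routes make at most $18Mha$ visits in total. At most $18Mha$ paths are killed for serving as edges of routes. At most $18Mha/D$ clusters become full, and each of them kills at most $2W$ paths. At the end at least half of $\mathcal Q$ has been killed, so
$$|\mathcal Q|/2\ \le\ 18Mha\,(1+2W/D)\ =\ O(Dha).\qquad∎$$

PROOF OF THEOREM 1.2. Apply Lemma 3.1, and in its second case apply Theorem 3.2 to every NICE instance. Since $W=O(D)$, both cases route $\Omega(|\mathcal P|/(Dh))=\Omega(|x|/h)$ pairs. The number $D$ is bounded by the length of the description of $x$, so the running time is polynomial. ∎

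### 3.4 Weighted Pairs

PROOF OF THEOREM 1.1. Discard the pairs whose terminals are not connected by edges of positive capacity. Each remaining pair is routable alone, so the largest weight $w_{\max}$ is at most OPT. We may assume $\mathrm{OPT}>0$. Let $x$ be an optimal solution of MCF-LP.

First suppose $k\le n^2$, so that $\log(k+1)=O(\log\kappa)$. For equal weights, apply Theorem 1.2 directly. For general weights, the pairs of weight at most $w_{\max}/(2k)$ contribute at most $\mathrm{OPT}/2$ to the objective. The other pairs fall into $\lceil\log_2(2k)\rceil$ classes, within each of which the weights differ by a factor of at most two. Some class contributes $\Omega(\mathrm{OPT}/\log\kappa)$. Theorem 1.2, applied to that class alone, gives weight $\Omega(\mathrm{OPT}/\log^2\kappa)$.

Now suppose $k>n^2$. Call pair $i$ *fractional* if $0<x_i<1$. While two fractional pairs have the same two terminals, transfer flow from the lighter to the heavier, breaking ties arbitrarily, until one of them is no longer fractional. This changes no edge load and does not decrease the objective. At most $n^2$ fractional pairs remain.

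The pairs with $x_i=1$ are routable, and we return them if their weight is at least $\mathrm{OPT}/2$. Otherwise the fractional pairs alone form an instance whose LP value is at least $\mathrm{OPT}/2$, and the first case applies to it. ∎
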